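\documentclass[10pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Solve}{\mathtt{Solve}}
\newcommand{\Refine}{\mathtt{Refine}}

\begin{document}

\title[The number of time scales in multi-level optimization]{The number of time scales needed for multi-level optimization under two-sided growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiscale consensus-based optimization (CBO) assigns one time scale to each level of a multi-level problem. Here the number of scales that is actually needed is determined. Problems with $n$ levels on cubes of fixed dimension are considered. The costs are Lipschitz. The $k$-th reduced cost may be non-convex, but it grows like the $q_k$-th power of the distance to its minimizer. The response of the lower levels to level $k$ is of class $C^{s_k}$, and $q_k,s_k\ge1$. It is shown that the least number of rounds of $P$ parallel evaluations needed for accuracy $\eta$ is of order $(1+\log(1/\eta)/\log(2P))^{\nu}$, uniformly in $\eta$ and $P$, where the integer $\nu$ is given by an explicit recursion. For quadratic growth and a common smoothness $s$, it equals $n$ if $s<2$, $\lceil n/2\rceil$ if $s=2$, and $1$ if $s>2$. The upper bound is attained by a finite-particle variant of multiscale CBO, with shrinking search regions and interpolated responses, which uses the parameters of the class. The lower bound holds for all randomized algorithms with local information, provided that each level has at least two variables and the constant defining the class is large enough.
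\end{abstract}

\maketitle

\section{Introduction}

We study the cost of solving, from evaluations of the objectives, the $n$-level problem
\begin{equation}\label{eq: problem}
\begin{aligned}
&\min_{x_1}\; F_1(x_1,\dots,x_n)\\
&\quad\text{s.t.}\quad x_2\in\argmin_{x_2}\; F_2(x_1,\dots,x_n)\\
&\qquad\qquad\ddots\\
&\qquad\qquad\text{s.t.}\quad x_n\in\argmin_{x_n}\; F_n(x_1,\dots,x_n).
\end{aligned}
\end{equation}
Each level observes the decisions above it and anticipates the responses below it.

Consensus-based optimization (CBO) is a derivative-free particle method for non-convex problems \cite{PTTM,FKR}. Herty, Huang, Kalise and Kouhkouh \cite{HHKK} extended it to \eqref{eq: problem}. In their model each particle carries a population for the next level, and each level runs on a faster time scale than the one above. The running time is therefore a product of $n$ factors. Their analysis concerns the averaging limit of the two-scale system. They leave open the convergence to the solution, as well as the relation between the population sizes $N,M$ and the time horizons $T_x,T_y$ of the upper and lower levels \cite[Section 6]{HHKK}. Their experiments suggest that $M\ll N$ and $T_y\ll T_x$ are enough; see also \cite[Remark 3.4]{HHKK}. This raises two questions. Does a problem with $n$ levels need $n$ time scales? And can more particles replace a separation of scales?

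The related work on CBO does not address these questions. Averaging and large deviations for a mean-field two-scale model are obtained in \cite{HHLY}. Mean-field convergence for min-max problems with a Lipschitz response is proved in \cite{BHQ}. The papers \cite{CB2O,Chao} minimize one function over the minimizers of another function of the same variable. Outside CBO, gradient methods for several levels are studied in \cite{Sato,WangMa}. In particular, \cite{WangMa} reaches approximate stationary points with inner loops of bounded length, for chains of strongly convex problems with Lipschitz Hessians. Complexity bounds for derivative-free bi-level methods are given in \cite{ER,AKG}. The lower bounds in \cite{JiLiang,CJZ,PanYang} concern two levels in high dimension. For a single level, trade-offs between rounds and parallel evaluations go back to \cite{KM}; see \cite{Loginov} for recent results.

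\medskip
\paragraph{\bf Contributions}
We answer both questions for problems on cubes with Lipschitz costs, two-sided power growth of the reduced costs, and responses that are at least Lipschitz. Theorem \ref{thm: main} shows that the optimal number of rounds, with $P$ evaluations per round and accuracy $\eta$, is of order
\begin{equation*}
\Big(1+\frac{\log(1/\eta)}{\log(2P)}\Big)^{\nu}.
\end{equation*}
The constants depend on the class, including $n$ and the dimensions, but not on $\eta$ or $P$. The quantity in brackets is the cost of one level, so we call $\nu$ the \emph{number of time scales}. It is computed by comparing, level by level, the smoothness of the response with the order of growth. For quadratic growth and $C^s$ responses,
\begin{equation}\label{eq: trichotomy}
\nu=n\quad(1\le s<2),\qquad \nu=\lceil n/2\rceil\quad(s=2),\qquad \nu=1\quad(s>2).
\end{equation}
Thus one scale per level is necessary for rough responses. At the critical smoothness half of the scales can be removed, and no more. Above it, the error decays exponentially in the total number of evaluations, for every fixed number of levels. In all cases the gain from more particles is only polylogarithmic in their number.

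The upper bound is attained by a discrete-time variant of multiscale CBO with finitely many particles. The lower bound holds for every randomized algorithm, even one that receives all derivatives. It requires at least two variables per level and a large enough class constant.

Several ingredients are known. Search on shrinking regions under matching growth bounds is as in \cite{Munos}. Polynomial approximation of the lower-level response is a heuristic of evolutionary bi-level optimization \cite{SMD}, and geometric growth of the working precision is classical \cite{Brent}. The lower bound uses local oracles and the successive disclosure of hidden digits \cite{NY}. It also lets an upper level read a hidden function linearly from a lower-level response, as in \cite{PanYang}. The main new points are the treatment of critical levels and a lower bound for nested searches that is sharp for every $P$ (Proposition \ref{prop: game}).

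\medskip
\paragraph{\bf Organization}
Section \ref{sec: setting} defines the class of problems and states the main theorem. Section \ref{sec: algo} presents the algorithm and proves the upper bound. Section \ref{sec: cases} treats some particular cases, and Section \ref{sec: conclusion} concludes. Appendix \ref{app} contains the proof of the lower bound.

\section{The multi-level problem and its time scales}\label{sec: setting}

\subsection{The class of problems}
Let $n\ge2$, $\X_k=[-1,1]^{d_k}$, $\X=\X_1\times\dots\times\X_n$ and $d=\max_k d_k$. We write $\X_{<k}$ and $\X_{>k}$ for the partial products, and call $h\in\X_{<k}$ a \emph{history}. Throughout, $|\cdot|$ is the maximum norm.

Problem \eqref{eq: problem} is understood by backward induction. Let $Y_n$ be the empty vector, and for $k=n,\dots,1$ set
\begin{equation*}
\begin{gathered}
\Phi_k(h,x)=F_k\big(h,x,Y_k(h,x)\big),\qquad y_k(h)=\argmin_{x\in\X_k}\Phi_k(h,x),\\
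Y_{k-1}(h)=\big(y_k(h),\,Y_k(h,y_k(h))\big).
\end{gathered}
\end{equation*}
Thus $\Phi_k$ is the \emph{reduced cost} of level $k$, and $Y_k$ is the joint \emph{response} of the levels below it. The solution is $x^*=Y_0$.

For $s\ge1$ let $p=\lceil s\rceil-1$. We write $\|f\|_{C^s}\le L$ if the derivatives of $f$ of orders $0,\dots,p$ are bounded by $L$ in operator norm, and the $p$-th one is $(s-p)$-H\"older with constant $L$. Such an $f$ is $L$-Lipschitz. In particular, $s=1$ means Lipschitz and $s=2$ means Lipschitz derivative.

Fix $q_1,\dots,q_n\ge1$, $s_1,\dots,s_{n-1}\ge1$ and $L\ge1$. The class $\mathcal{C}$ consists of the problems that satisfy the following conditions for every level $k$ and every history $h$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $F_k$ is $L$-Lipschitz on $\X$.
\item\label{A2} $\Phi_k(h,\cdot)$ has a minimizer $y_k(h)$, and for all $x\in\X_k$,
\[
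L^{-1}|x-y_k(h)|^{q_k}\le\Phi_k(h,x)-\Phi_k(h,y_k(h))\le L|x-y_k(h)|^{q_k}.
\]
\item\label{A3} If $k<n$, then $\|Y_k(h,\cdot)\|_{C^{s_k}}\le L$.
\end{enumerate}
Condition \ref{A2} allows infinitely many local minimizers. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$, the $d_k$, the exponents, $L$, and the fixed CBO parameters $\lambda,\sigma,\Delta t$ below.

\subsection{The number of time scales}
An algorithm works in \emph{rounds}. In each round it chooses at most $P$ points of $\X$, using earlier answers and its own randomness. For each point it receives the germ of $(F_1,\dots,F_n)$ there, which contains the values and all existing derivatives. Let $\mathsf{T}(\eta,P)$ be the least $T\ge1$ such that some algorithm with $T$ rounds returns $\hat x$ with $\mathbb{P}(|\hat x-x^*|\le\eta)\ge3/4$, for every problem in $\mathcal{C}$.

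A level $k<n$ is called \emph{rough} if $s_k<q_k$, \emph{critical} if $s_k=q_k$, and \emph{smooth} if $s_k>q_k$. The last level counts as rough. For $k<n$ put
\[
k^+=\min\{j>k:\ q_j>1\ \text{ or }\ j=n\}.
\]
Define $\nu_{n+1}=0$ and
\begin{equation}\label{eq: nu}
\nu_k=\begin{cases}1+\nu_{k+1},&k\text{ rough},\\ 1+\nu_{k^++1},&k\text{ critical},\\ \nu_{k+1},&k\text{ smooth}.\end{cases}
\end{equation}
Note that $\nu_k\ge1$ for $k\le n$. We set $\nu=\nu_1$.

\begin{thm}\label{thm: main}
Let $\eta\in(0,1]$, let $P\ge1$ be an integer, and put $\mathcal{J}=1+\log(1/\eta)/\log(2P)$.
\begin{enumerate}[label=(\roman*)]
\item We have $\mathsf{T}(\eta,P)\le C\mathcal{J}^{\nu}$. The bound is attained by \texttt{Algorithm 1} below, which is given the parameters of $\mathcal{C}$, uses only values of the $F_k$, and has error at most $\eta$ almost surely.
\item Suppose that $d_k\ge2$ for all $k$ and that $L\ge L_0$, where $L_0$ depends only on $n$, the dimensions and the exponents. Then $\mathsf{T}(\eta,P)\ge c\mathcal{J}^{\nu}$.
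\end{enumerate}
\end{thm}

Part (i) is proved in Section \ref{sec: algo}, and part (ii) in Appendix \ref{app}.

\begin{rem}
The recursion has the following meaning. To rank particles of level $k$ in a region of size $r$, one needs the response to accuracy $r^{q_k}$. Interpolation on that region predicts it to accuracy $r^{s_k}$. At a smooth level, one interpolant serves for many steps. At a rough level, a number of digits proportional to $\log(1/r)$ is missing at each step.

At a critical level only boundedly many digits are missing, so the levels $k+1,\dots,k^+$ need boundedly many steps. But if $k^+<n$, then level $k^+$ raises the required accuracy to the power $q_{k^+}>1$. The prediction is then no longer sufficient for the levels below it. If all $q_k=2$ and all $s_k=s$, then $k^+=k+1$ and \eqref{eq: nu} gives \eqref{eq: trichotomy}.
\end{rem}

\section{Implementation and convergence of the multiscale CBO algorithm}\label{sec: algo}

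Fix any $\lambda,\sigma,\Delta t>0$, and let $c_0=1/(4L^2)$. The algorithm has a contraction factor $\theta\in(0,1/2]$, on which the constants do not depend. For $\eta\in(0,1]$ put
\[
J(\eta)=1+\frac{\log(1/\eta)}{\log(1/\theta)}.
\]
We shall often use that $J(c\,\theta^{a}\eta^{a'})\le CJ(\eta)$ for fixed $c\le1$ and $a,a'\ge0$. Cubes are parallel to the axes, and the radius of a cube is half its side.

\subsection{The CBO step (parametrized)}
Fix a level $k$, a history $h$, and a cube $B\subset\X_k$ of radius $r$ that contains $y_k(h)$. Suppose that we have an \emph{evaluator}, that is, a procedure which for $x\in B$ returns $\mathcal{E}(x)\in\X_{>k}$ with
\begin{equation}\label{eq: tol}
|\mathcal{E}(x)-Y_k(h,x)|\le\rho^{q_k},\qquad \rho:=c_0\theta r.
\end{equation}
For $k=n$ no evaluator is needed. Given particles $X^1,\dots,X^N\in B$ and a point $z\in B$, one step consists of three operations.
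\begin{enumerate}[label=(\alph*)]
\item With independent standard Gaussian vectors $W^i$, set
\begin{equation}\label{eq: cbo}
X^i\gets\Pi_B\Big(X^i-\lambda\Delta t\,(X^i-z)+\sigma\sqrt{\Delta t}\;D^r(X^i-z)\,W^i\Big).
\end{equation}
Here $\Pi_B$ is the coordinatewise projection on $B$, and $D^r(v)$ is diagonal with entries $r+|v_j|$. The draw is rejected and repeated unless every point of $B$ is within $\rho$ of a particle. This test needs no evaluation.
\item Compute $f_i=F_k(h,X^i,\mathcal{E}(X^i))$ for all $i$ in parallel, and set
\[
z\gets\sum_{i=1}^N\omega_iX^i,\qquad \omega_i=\frac{e^{-\alpha f_i}}{\sum_je^{-\alpha f_j}},\qquad \alpha\ge\rho^{-q_k}\log N.
\]
The value $\alpha=\infty$, which selects a best particle, is allowed.
\item Choose a cube $B'\subset B$ of radius $\theta r$ that contains $\{x\in B:|x-z|\le\theta r\}$, and project the particles on $B'$.
\end{enumerate}

\begin{lem}\label{lem: step}
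With $N=\lceil C\theta^{-d-1}\rceil$ and $C$ large enough, each draw in (a) is accepted with probability at least $1/2$. After the step, $y_k(h)\in B'$ and
\[
\big|(z,\mathcal{E}(z))-Y_{k-1}(h)\big|\le(L+1)\theta r .
\]
\end{lem}

\begin{proof}
Before projection, the new particles are independent Gaussian vectors. Their means are within $Cr$ of $B$, and their standard deviations lie between $cr$ and $Cr$. Their densities on $B$ are therefore at least $cr^{-d_k}$. Split $B$ into $\lceil 2r/\rho\rceil^{d_k}$ equal cubes. The probability that one of them receives no particle is at most
\begin{equation}\label{eq: cover}
C\theta^{-d}\exp(-cN\theta^{d}),
\end{equation}
which proves the first claim.

Write $q=q_k$, $y=y_k(h)$ and $\Phi=\Phi_k(h,\cdot)$. By \ref{A1} and \eqref{eq: tol}, $|f_i-\Phi(X^i)|\le L\rho^q$. Some particle is within $\rho$ of $y$, so $\min_if_i\le\Phi(y)+2L\rho^q$. Moreover
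\[
\alpha\sum_i\omega_if_i=-\sum_i\omega_i\log\omega_i-\log\sum_je^{-\alpha f_j}\le\log N+\alpha\min_if_i .
\]
Hence $\sum_i\omega_if_i\le\min_if_i+\rho^q$, and this also holds for $\alpha=\infty$. Jensen's inequality and \ref{A2} give
\[
L^{-1}|z-y|^q\le\sum_i\omega_i\big(\Phi(X^i)-\Phi(y)\big)\le4L\rho^q .
\]
Thus $|z-y|\le4L^2\rho=\theta r$, and $y\in B'$. The last claim follows because $Y_k(h,\cdot)$ is $L$-Lipschitz and $\rho^q\le\theta r$.
\end{proof}

A \emph{run} from a cube of radius $r$ to accuracy $\eta\le r$ starts with arbitrary particles and an arbitrary $z$ in that cube. It performs steps $t=0,\dots,T-1$ on cubes of radius $r\theta^t$, where $T$ is the least integer with $(L+1)r\theta^T\le\eta$. It returns $(z,\mathcal{E}(z))$, computed with the last evaluator. By Lemma \ref{lem: step}, the output is within $\eta$ of $Y_{k-1}(h)$. By minimality of $T$,
\begin{equation}\label{eq: run}
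T\le CJ(\eta/r),\qquad\text{and}\qquad\rho\ge c\,\theta\eta\ \text{ at every step}.
\end{equation}

\subsection{The interpolated response}
Let $k<n$, $s=s_k$ and $q=q_k$, and suppose $s\ge q$. Split a cube $B\subset\X_k$ of radius $r$ into $m^{d_k}$ equal cubes. In each of them place a scaled copy of a fixed tensor grid of $\lceil s\rceil^{d_k}$ \emph{nodes}. Suppose that $Y_k(h,\cdot)$ is known at the nodes to accuracy $(r/m)^s$. Let $\widehat Y$ be the piecewise tensor Lagrange interpolant of these values, projected on $\X_{>k}$.

On each small cube, interpolation reproduces the Taylor polynomial of degree $\lceil s\rceil-1$, and its norm as an operator on bounded functions is a constant. By \ref{A3}, $|\widehat Y-Y_k(h,\cdot)|\le C_1(r/m)^s$ on $B$, for some $C_1\ge1$. We choose $m=\lceil C_1/(c_0\theta)\rceil$. Then there are at most $C\theta^{-d}$ nodes, and since $s\ge q\ge1$,
\begin{equation}\label{eq: interp}
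|\widehat Y-Y_k(h,\cdot)|\le(c_0\theta)^q\,r^s\quad\text{on }B .
\end{equation}

\subsection{The algorithm}
The algorithm consists of two recursive procedures, and its output is $\Solve_1(\emptyset,\eta)$. Calls for different particles or nodes are executed in parallel.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Multiscale CBO with $\nu$ time scales
\smallskip\hrule\medskip

\noindent$\Solve_k(h,\eta)$ approximates $Y_{k-1}(h)$ to accuracy $\eta\le1$. For $k=n+1$ it returns the empty vector. Otherwise it performs a run from $B_0=\X_k$, on cubes $B_t$ of radius $r_t=\theta^t$, with the following evaluators.
\begin{itemize}
\item \emph{Rough level.} Use $\mathcal{E}(x)=\Solve_{k+1}((h,x),\rho^{q_k})$.
\item \emph{Smooth level.} Let $t_0=0$ and $t_{j+1}=\lfloor t_js_k/q_k\rfloor+1$. At the steps $t=t_j$, build $\widehat Y$ on $B_t$ from the values $\Solve_{k+1}((h,x),(r_t/m)^{s_k})$ at the nodes $x$. At every step, use the latest $\widehat Y$.
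\item \emph{Critical level.} Let $\widehat Y_{-1}=0$. At every step $t$, build and use $\widehat Y_t$ on $B_t$, with the node values
\[
\Refine_{k+1}\big((h,x),\ \widehat Y_{t-1}(x),\ r_t^{q_k},\ (r_t/m)^{q_k}\big).
\]
\end{itemize}

\noindent$\Refine_j(h,w,e,e')$ is given $w=(w_j,w_{>j})$ with $|w-Y_{j-1}(h)|\le e$, and $0<e'\le e\le1$. It chooses a cube in $\X_j$ of radius $e$ that contains $\{x\in\X_j:|x-w_j|\le e\}$. From this cube it performs a run to accuracy $e'$, with the following evaluators.
\begin{itemize}
\item If $q_j>1$ or $j=n$, use $\mathcal{E}(x)=\Solve_{j+1}((h,x),\rho^{q_j})$.
\item Otherwise use $\mathcal{E}(x)=\Refine_{j+1}((h,x),w_{>j},(2L+1)e,\rho)$. If $(2L+1)e>1$, replace the two middle arguments by $0$ and $1$.
\end{itemize}
\smallskip\hrule\medskip

\begin{proof}[Proof of Theorem \ref{thm: main}(i)]
\emph{Correctness.} By downward induction on the level, it suffices to check \eqref{eq: tol} and the inputs of $\Refine$.

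At a rough level there is nothing to check. At a smooth level the cubes are nested. By \eqref{eq: interp}, the interpolant built at step $t_j$ satisfies \eqref{eq: tol} at every step $t\ge t_j$ with $q_kt\le s_kt_j$, that is, for $t_j\le t<t_{j+1}$.

At a critical level, \eqref{eq: interp} is exactly \eqref{eq: tol}. For $t\ge1$ the error of $\widehat Y_{t-1}$ is at most $(c_0\theta r_{t-1})^{q_k}\le r_t^{q_k}$. For $t=0$ it is at most $1$. So the input of $\Refine_{k+1}$ is valid. Inside $\Refine_j$, every $x$ in the cube is within $2e$ of $y_j(h)$, and hence $|w_{>j}-Y_j(h,x)|\le(2L+1)e$.

\emph{Number of rounds.} We show by downward induction that $\Solve_k(h,\eta)$ takes at most $CJ(\eta)^{\nu_k}$ rounds. This is clear for $k=n+1$.

If $k$ is rough, then by \eqref{eq: run} there are at most $CJ(\eta)$ steps. Each of them, and the final call of the evaluator, takes at most $CJ(\eta)^{\nu_{k+1}}$ rounds.

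If $k$ is smooth, each step takes one round, and building the interpolant at step $t_j$ takes at most $C(1+t_j)^{\nu_{k+1}}$ rounds. The $t_j$ grow geometrically because $s_k>q_k$, and those that occur are at most $CJ(\eta)$. Since $\nu_{k+1}\ge1$, the total is at most $CJ(\eta)^{\nu_{k+1}}$.

Let $k$ be critical. We claim that for $k<j\le k^+$ the call $\Refine_j(h,w,e,e')$ takes at most
\begin{equation}\label{eq: refine}
C\,J(e'/e)^{\,k^+-j+1}\,J(e')^{\,\nu_{k^++1}}
\end{equation}
rounds. By \eqref{eq: run}, it has at most $CJ(e'/e)$ steps, all with $\rho\ge c\theta e'$. For $j=k^+$ the claim follows from the bound for $\Solve_{k^++1}$. For $j<k^+$ we have $q_j=1$. The inner call then has target accuracy $\rho\ge c\theta e'$, and the ratio of its two accuracies is at least $c\theta e'/e$. So \eqref{eq: refine} follows by downward induction on $j$.

In the calls made by $\Solve_k$ we have $e'/e=m^{-q_k}\ge c\theta^{q_k}$. Hence $J(e'/e)\le C$, and also $J(e')\le CJ(\eta)$. Summing over the steps gives at most $CJ(\eta)^{1+\nu_{k^++1}}$ rounds. This completes the induction.

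\emph{Choice of $\theta$.} At any time, a call has at most $C\theta^{-d-1}$ evaluations or calls to the next level in progress. So a round contains at most $P(\theta)=(C\theta^{-d-1})^n$ evaluations. If $P\ge P(1/2)$, choose $\theta$ with $P(\theta)=P$. Then $\log(1/\theta)\ge c\log(2P)$, and $J(\eta)\le C\mathcal{J}$. If $P<P(1/2)$, take $\theta=1/2$ and split each round into boundedly many.
\end{proof}

\begin{rem}
We compare \texttt{Algorithm 1} with the method of \cite{HHKK}.
\begin{enumerate}
\item The update \eqref{eq: cbo} is their Euler step without rescaling, with noise floor $\delta=r$ and with a projection. The proof uses it only through a lower bound on its transition density.
\item Each particle is weighted with the response to its own position, as in \cite{BHQ}. In \cite{HHKK}, all terms of a given consensus point use the same response. The change is needed. For $F_1=x^2+(y-1)^2$ and $F_2=(y-x)^2$, a common $y$ cancels from the normalized weights. The upper particles then see only $x^2$, while the solution has $x=1/2$.
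\item Rough levels are treated as in their \texttt{Approach 1}, with one lower population per particle. Their \texttt{Approach 2} attaches a lower population to a single representative point. At critical and smooth levels we attach one to each interpolation node.
\item The rejection in (a) can be omitted if $N$ is multiplied by $C\log(2J(\eta))$. There are at most $CN^nJ(\eta)^n$ steps in all, so by \eqref{eq: cover} all draws pass the test with probability at least $3/4$.
\end{enumerate}
\end{rem}

\section{Particular cases}\label{sec: cases}

\subsection{Bi-level optimization}
Consider a scheme with $T_x$ outer steps, each made of $T_y$ inner steps, where each step uses boundedly many rounds of at most $P$ evaluations. The layout of \cite[Algorithm 1]{HHKK}, run in parallel over the upper particles, has $P\le N(N+M)$.

\begin{cor}
Let $n=2$. If $s_1<q_1$ and the assumptions of Theorem \ref{thm: main}(ii) hold, then every such scheme that reaches accuracy $\eta$ on $\mathcal{C}$ with probability $3/4$ has $T_xT_y\ge c\mathcal{J}^2$. If $s_1\ge q_1$, there is such a scheme with $T_x\le C\mathcal{J}$ and $T_y\le C$.
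\end{cor}

\begin{proof}
In the first case $\nu=2$. In the second case \ref{A3} also holds with $s_1=q_1$, after enlarging $L$. Use the critical scheme and \eqref{eq: refine}.
\end{proof}

So for rough responses, an outer loop of length $T_x\le C\mathcal{J}$ forces $T_y\ge cT_x$ in the worst case, whatever the population sizes.

\subsection{Tri-level optimization}
For $n=3$ and $q_2>1$, the values of $\nu$ are as follows.
\begin{center}
\begin{tabular}{|l|ccc|}
\hline
 & level 2 rough & level 2 critical & level 2 smooth\\ \hline
level 1 rough & 3 & 2 & 2\\
level 1 critical & 2 & 2 & 2\\
level 1 smooth & 2 & 1 & 1\\ \hline
\end{tabular}
\end{center}
The difference between critical and smooth levels first appears here, and their order matters. The bi- and tri-level benchmarks of \cite{HHKK}, restricted to $\X$, have linear responses and growth of order $1$ or $2$. They all lie in classes with $\nu=1$.

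\subsection{Min-max optimization}
Let $n=2$, $F_2=-F_1$ and $q_1\le q_2$. Then \ref{A2} gives $|F_1(x,w)-\Phi_1(x)|\le L|w-Y_1(x)|^{q_2}$. Lemma \ref{lem: step} therefore holds at the first level with tolerance $\rho$ in place of $\rho^{q_1}$. The critical scheme applies, with $q=s=1$ in the interpolation and in the calls to $\Refine_2$. Thus $C\mathcal{J}$ rounds suffice for these problems, even if the response is only Lipschitz.

\subsection{Smooth costs with any number of levels}

\begin{cor}
Let $F_1,\dots,F_n$ be $n+2$ times continuously differentiable near $\X$. Suppose that, for every level and history, the reduced cost has a unique minimizer, which is interior and has a positive definite Hessian. Then the problem belongs to $\mathcal{C}$ with $q_k=2$, $s_k=3$ and some $L$. With these parameters and $\theta=1/2$, \texttt{Algorithm 1} reaches accuracy $\eta$ with at most $C(1+\log(1/\eta))$ evaluations in total, and its population sizes do not depend on $\eta$.
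\end{cor}

\begin{proof}
Suppose that $Y_k$ and $\Phi_k$ have $k+2$ continuous derivatives, as is the case for $k=n$. The unique minimizer $y_k$ is continuous, so it has $k+1$ continuous derivatives by the implicit function theorem. The same then holds for $Y_{k-1}$ and $\Phi_{k-1}$. This gives \ref{A3} with $s_k=3$. Taylor's formula and compactness give \ref{A2} with $q_k=2$. All levels $k<n$ are smooth, so $\nu=1$.
\end{proof}

\section{Summary and conclusion}\label{sec: conclusion}

Under \ref{A1}--\ref{A3}, we have found the optimal order of the running time as a function of the accuracy and of the number of parallel evaluations. The exponent $\nu$ can take any integer value between $1$ and $n$. It is attained by a multiscale CBO algorithm in which the lower populations share their results through interpolation.

The results have several limits. The lower bound is proved for $d_k\ge2$ and large $L$. We have not optimized the dependence on $n$ or on the dimension, and our populations are exponentially large in $d$. The assumptions must hold for every history, which excludes responses with jumps. Finally, the upper bound concerns \texttt{Algorithm 1}, and we make no convergence claim for the stochastic differential system of \cite{HHKK}. It would be interesting to find a continuous-time model with $\nu$ scales, and to determine the exponent for scalar decisions.

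\appendix

\section{Proof of Theorem \ref{thm: main}(ii)}\label{app}

We first analyze a game with $\nu$ layers of hidden keys. The key of a layer depends on the position in the previous layers, and information on a layer is given only to a query that matches all later keys. We then embed this game in $\mathcal{C}$. Throughout, $b=8$ and $K$ is a large integer.

\subsection{A game with hidden keys}
Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. The function $\phi(t)=H(Kt)-H(K(t-1))$ is nonnegative and supported in $[0,1+1/K]$, and its integer translates sum to $1$. Let $\delta_i=b^{-2K(i-1)}$.

For each \emph{layer} $1\le i\le\nu$, \emph{position} $1\le l\le K$ and $a\in\mathbb{Z}^{i-1}$, take an independent uniform sign $\xi_{i,l,a}\in\{\pm1\}$. Its \emph{cell} is
\[
\delta_i\prod_{j<i}\Big[a_j+\frac lK,\ a_j+1+\frac{l+1}K\Big]\subset\R^{i-1}.
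\]
For $v\in\R^\nu$ write $v^{<i}=(v^1,\dots,v^{i-1})$. The partial keys are $\zeta^i_0=0$ and
\begin{equation*}
\zeta^i_l(v^{<i})=\zeta^i_{l-1}(v^{<i})+b^{-l}\sum_a\xi_{i,l,a}\prod_{j<i}\phi\Big(\frac{v^j}{\delta_i}-a_j-\frac lK\Big).
\end{equation*}
For $i=1$ there is a single sign $\xi_{1,l}$ per position. Note that $|\zeta^i_{l'}-\zeta^i_l|\le b^{-l}/7$ for $l'\ge l$.

An \emph{$i$-cube} is a half-open cube of the grid of side $\delta_{i+1}$ in $\R^i$. We write $Q_i(v)$ for the one that contains $(v^1,\dots,v^i)$. A sign of layer $i$ is \emph{attached} to an $i$-cube $Q$ if its cell meets the projection of $\overline Q$ on the first $i-1$ coordinates. A position is \emph{pure} for $Q$ if exactly one of its signs is attached to $Q$.

Put $E^i_l(v)=v^i-\zeta^i_l(v^{<i})$. The cube $Q$ \emph{passes} position $l$ if $|E^i_l|<b^{-l}$ at its center. Its \emph{depth} $\ell(Q)\in\{0,\dots,K\}$ is the largest $\ell$ such that it passes positions $1,\dots,\ell$. For $K$ large, the following facts hold.
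\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Each position has at most $2^\nu$ attached signs, and at most $2\nu$ positions are not pure.} In units of $\delta_i$, each side of $\overline Q$ is an interval shorter than $1/K$. It meets at most two of the intervals defining the cells of position $l$. If it meets two, then it meets $\mathbb{Z}+[l/K,(l+1)/K]$, and this happens for at most two values of $l$.
\item\label{F2} \emph{At a pure position, given the signs of the earlier positions, at most one value of the attached sign lets $Q$ pass.} Indeed, the two values of $E^i_l$ at the center differ by $2b^{-l}$.
\item\label{F3} \emph{Over a distance $4K\delta_{i+1}$, each $E^i_l$ changes by at most $b^{-K}/8$. Two $i$-cubes whose centers are this close have depths that differ by at most one.} The first claim holds because $E^i_l$ is $CK/\delta_i$-Lipschitz. If one cube passes position $\ell$ and $l<\ell$, then at the center of the other we have $|E^i_l|\le b^{-\ell}+b^{-l}/7+b^{-K}/8<b^{-l}$.
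\end{enumerate}

In each round of the game, a player submits at most $P$ queries $v\in\R^\nu$. A query \emph{reaches} layer $i$ if $\ell(Q_j(v))=K$ for all $j>i$, and we then call $\ell(Q_i(v))$ its depth in that layer. For each layer $i$ that it reaches, all signs attached to $Q_i(v)$ at positions $l\le\ell(Q_i(v))+1$ are \emph{disclosed} at the end of the round. The queries are deterministic functions of the signs disclosed earlier.

\begin{prop}\label{prop: game}
There are $c,K_0>0$, depending only on $\nu$, with the following property. If $K\ge K_0$, $P\le2^{K/16}$, and $\xi_{1,K}$ is disclosed within $T$ rounds with probability at least $1/2$, then $T\ge c\,(K/\log(2P))^\nu$.
\end{prop}

\begin{proof}
We may assume $T\le K^\nu$.

\emph{Step 1: gains.} Every query $v$ \emph{marks} $Q_\nu(v)$. For $i<\nu$, it marks $Q_i(v)$ if it reaches layer $i+1$ with depth greater than $K/2$. In particular, a query that reaches layer $i$ marks its $i$-cube. Let $\M_i$ be the set of $i$-cubes marked within $T$ rounds, so that $|\M_i|\le PT$. Let $t(Q)$ be the first round in which $Q$ is marked. The \emph{gain} $g(Q)$ is the number of positions $l\le\min(\ell(Q)+1,K)$ that are not pure for $Q$, or whose attached sign was not disclosed before round $t(Q)$.

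Fix $i$ and $t$. Condition on all signs of the other layers and on the disclosures of layer $i$ before round $t$. This determines the $i$-cubes with $t(Q)=t$. The undisclosed signs of layer $i$ are still independent and uniform, because changing them does not change the earlier rounds. If $g(Q)>2\nu+j$, then by \ref{F1} the cube $Q$ passes its first $j$ pure positions with undisclosed sign. By \ref{F2}, this has conditional probability at most $2^{-j}$. Summing over $t$ gives
\begin{equation}\label{eq: tail}
\E\,\#\{Q\in\M_i:\ g(Q)>2\nu+j\}\le2^{-j}\,\E|\M_i|,\qquad j=0,1,2,\dots
\end{equation}
With $\beta=2\nu+\lceil\log_2P\rceil$, it follows that
\begin{equation}\label{eq: moments}
\E\sum_{Q\in\M_i}g(Q)\le(2\nu+2)\,\E|\M_i|,\qquad \E\sum_{Q\in\M_i}(g(Q)-\beta)_+\le\frac2P\,\E|\M_i| .
\end{equation}
Let $\Omega$ be the event that all gains are at most $K/8$. By \eqref{eq: tail}, $\mathbb{P}(\Omega^c)\le\nu PT\,2^{2\nu+1-K/8}\le1/4$ for $K$ large.

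\emph{Step 2: few cubes are marked.} Let $R_i$ be the number of disclosed signs of layer $i$. If a sign is first disclosed through a cube $Q$, then it was undisclosed before round $t(Q)$, so its position is counted in $g(Q)$. Hence $R_i\le2^\nu\sum_{Q\in\M_i}g(Q)$.

On the other hand, for $i\ge2$, each marked $(i-1)$-cube meets the cells of more than $K/2$ disclosed signs of layer $i$. Each such cell has side less than $2\delta_i$, so it meets at most $3^\nu$ of the $(i-1)$-cubes. Hence $|\M_{i-1}|\,K/2\le3^\nu R_i$. Together with \eqref{eq: moments}, this gives
\begin{equation}\label{eq: marked}
\E|\M_i|\le C\,PT\,K^{-(\nu-i)}.
\end{equation}

\emph{Step 3: clocks.} For a set $I$ of rounds, let $\Theta_{\nu+1}(I)=\#I$ and
\begin{equation*}
\Theta_i(I)=\frac5K\Big[(\beta+2)\,\Theta_{i+1}(I)+\sum_{Q\in\M_i,\ t(Q)\in I}(g(Q)-\beta)_+\Big].
\end{equation*}
These set functions are nonnegative and additive. By \eqref{eq: moments}, \eqref{eq: marked} and downward induction,
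\begin{equation}\label{eq: clock}
\E\,\Theta_i([1,T])\le C\,T\,(\beta/K)^{\nu-i+1}.
\end{equation}

\emph{Step 4: finding a key takes one unit of its clock.} We prove the following claim on $\Omega$, by downward induction on $i$.
\begin{quote}
If a query $v$ of round $t$ reaches layer $i$ with depth at least $K-1$, then some query $v'$ of a round $t'\le t$ reaches layer $i$ with depth greater than $K/2$, and satisfies $|v'^{<i}-v^{<i}|\le3K\delta_i$ and $\Theta_i([t',t])\ge1$.
\end{quote}
We first describe one move backwards in time. Let $u$ be a query of round $\tau$ that reaches layer $i$ with depth at least $p$, where $p>3K/4$ is an integer.

If $i=\nu$, put $\tilde u=u$ and $\tilde\tau=\tau$. If $i<\nu$, then $u$ reaches layer $i+1$ with depth $K$, and we let $\tilde u,\tilde\tau$ be given by the claim for layer $i+1$. In both cases $\tilde u$ marks $Q=Q_i(\tilde u)$, and $\Theta_{i+1}([\tilde\tau,\tau])\ge1$. The first $i$ coordinates of $u$ and $\tilde u$ differ by at most $3K\delta_{i+1}$. By \ref{F3}, $\ell(Q)\ge p-1$.

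One of the $g(Q)+1$ positions $p-1-g(Q),\dots,p-1$ is not counted in $g(Q)$. Its attached sign was disclosed by a query $u'$ of a round $\tau'<t(Q)\le\tilde\tau$. This query reaches layer $i$ with depth at least
\[
p'=p-2-g(Q).
\]
The sign is attached to both $Q_i(u')$ and $Q$, so
\[
|u'^{<i}-u^{<i}|\le(1+1/K)\,\delta_i+(3K+2)\,\delta_{i+1}\le3\delta_i .
\]
The interval $(\tau',\tau]$ contains $t(Q)$ and $[\tilde\tau,\tau]$. Therefore
\[
\Theta_i((\tau',\tau])\ge\frac5K\big(g(Q)+2\big)=\frac5K(p-p').
\]

Now start from $(u,\tau,p)=(v,t,K-1)$, and replace $(u,\tau,p)$ by $(u',\tau',p')$ until $p\le3K/4$. There are at most $K$ moves. The final $p$ exceeds $3K/4-K/8-2\ge K/2$. The intervals $(\tau',\tau]$ are disjoint, and $p$ has decreased by at least $K/4-1\ge K/5$. The last query thus satisfies the claim.

\emph{Step 5: conclusion.} If $\xi_{1,K}$ is disclosed, then some query reaches layer $1$ with depth at least $K-1$. By Step 4, $\Theta_1([1,T])\ge1$ with probability at least $1/2-1/4$. Since $\beta\le C\log(2P)$, the result follows from \eqref{eq: clock}.
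\end{proof}

\subsection{The hard problems}
In this subsection the constants do not depend on $L$, $K$ or the signs.

\emph{Roles of the levels.} Follow the recursion \eqref{eq: nu}, starting at $k=1$. At a smooth level, go to $k+1$. At a rough level, record $k$ and go to $k+1$. At a critical level, record $k$ and go to $k^++1$. This records exactly $\nu$ \emph{active} levels $k_1<\dots<k_\nu$. If $i<\nu$ and $k_i$ is critical, we call $k_i^+$ a \emph{relay}. In that case $k_i^+<k_{i+1}\le n$, so $q_{k_i^+}>1$. All other levels are \emph{idle}.

For $i<\nu$ put $p_i=1$ if $k_i$ is rough, and $p_i=q_{k_i^+}$ if $k_i$ is critical. In both cases
\begin{equation}\label{eq: gap}
s_{k_i}\le q_{k_i}\qquad\text{and}\qquad s_{k_i}<p_i\,q_{k_i}.
\end{equation}

\emph{Scales.} Consider the functions $\zeta^i_l$, and those obtained from them by successive substitutions $v^j=\zeta^j_K(v^{<j})$. By the chain rule, these functions and their derivatives up to order $\lceil\max_ks_k\rceil$ are bounded by $b^{C_2K}$, for an integer $C_2\ge1$. Set
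\[
S_1=C_3K,\qquad S_{i+1}=\lceil s_{k_i}S_i\rceil+C_2K,\qquad \epsilon_i=b^{-q_{k_i}S_i}.
\]
The $S_i$ increase. By \eqref{eq: gap}, we can choose the integer $C_3\ge1$ so large that $S_{i+1}+K\le p_iq_{k_i}S_i$ for all $i<\nu$. This means that
\begin{equation}\label{eq: small}
\epsilon_i^{\,p_i}\le b^{-(S_{i+1}+K)}.
\end{equation}
Let $e_1,e_2$ be the first two basis vectors of any $\R^{d_k}$. To $x\in\X$ we associate the query $v\in\R^\nu$ with $v^i=b^{S_i}\langle x_{k_i},e_1\rangle$.

\emph{Reduced costs.} In each dimension fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ for $|x|\le1/4$ and to $1$ for $|x|\ge1/2$. For $i=1,\dots,\nu$ define successively
\begin{gather*}
\cc^i=b^{-S_i}\zeta^i_K(v^{<i})\,e_1+\epsilon_{i-1}^{\,p_{i-1}-1}\mu^{i-1}e_2,\qquad
\cc^i_j=\begin{cases}0,&0\le j\le S_i,\\ b^{-S_i}\zeta^i_{j-S_i}(v^{<i})\,e_1,&S_i<j\le S_i+K,\\ \cc^i,&j>S_i+K,\end{cases}\\
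G^i_j=b^{-q_{k_i}j}\,\chi\big(b^j(x_{k_i}-\cc^i_j)\big),\qquad
A^i=\sum_{j\le S_i}G^i_j,\qquad \mu^i=\sum_{j>S_i}G^i_j,\qquad \Psi^i=A^i+\mu^i .
\end{gather*}
For $i=1$ the term in $e_2$ is absent. The vectors $\cc^i,\cc^i_j$ are functions of $x_{k_1},\dots,x_{k_{i-1}}$. The function $A^i$ depends only on $x_{k_i}$, and not on the signs.

We have $0\le\mu^i\le\epsilon_i/7$. With \eqref{eq: small}, this gives $|\cc^i_j-\cc^i|\le b^{-j}/7$ for all $j\ge0$. In particular $\cc^i\in\X_{k_i}$, and
\begin{equation}\label{eq: shell}
G^i_j=0\ \text{ if }\ |x_{k_i}-\cc^i|\le b^{-j}/10,\qquad G^i_j=b^{-q_{k_i}j}\ \text{ if }\ |x_{k_i}-\cc^i|\ge b^{-j}.
\end{equation}
Summing over $j$, we obtain on $\X$
\begin{equation}\label{eq: growth}
c\,|x_{k_i}-\cc^i|^{q_{k_i}}\le\Psi^i\le C\,|x_{k_i}-\cc^i|^{q_{k_i}}.
\end{equation}

\emph{Costs.} Write $w^i=\langle x_{k_i},e_2\rangle$. At an idle level put $F_k=|x_k|^{q_k}$, and at the last active level put $F_{k_\nu}=\Psi^\nu$. For $i<\nu$ put
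\[
F_{k_i}=A^i+w^{i+1}\quad(k_i\text{ rough}),\qquad F_{k_i}=A^i+\langle x_{k_i^+},e_1\rangle\quad(k_i\text{ critical}).
\]
At a relay $k=k_i^+$, let $\gamma$ be the projection of $\epsilon_i^{1-p_i}w^{i+1}$ on $[0,\epsilon_i]$, and put
\[
F_k=\min\{|x_k-\gamma e_1|,\epsilon_i\}^{p_i}+\big(|x_k|-2\epsilon_i\big)_+^{p_i}.
\]
Only $F_{k_\nu}$ depends on the signs.

\begin{lem}\label{lem: class}
There is $L_0$ such that these problems belong to $\mathcal{C}$ for all $L\ge L_0$, all $K$ and all signs. Their solutions satisfy $x^*_{k_1}=b^{-S_1}\zeta^1_Ke_1$.
\end{lem}

\begin{proof}
\ref{A2}. At a relay let $\Delta=|x_k-\gamma e_1|$. Then $(\Delta/4)^{p_i}\le F_k\le2\Delta^{p_i}$. For the lower bound, use the first term of $F_k$ if $\Delta\le4\epsilon_i$, and the second term otherwise.

We now go backwards through the levels. Idle levels choose $0$. Level $k_\nu$ has reduced cost $\Psi^\nu$, so it chooses $\cc^\nu$ by \eqref{eq: growth}. Suppose that level $k_{i+1}$ chooses $\cc^{i+1}$. Then $w^{i+1}=\epsilon_i^{p_i-1}\mu^i$. If $k_i$ is rough, this equals $\mu^i$. If $k_i$ is critical, then $\gamma=\mu^i$, which does not depend on the relay's variable, and the relay chooses $\mu^ie_1$. In both cases $\Phi_{k_i}=A^i+\mu^i=\Psi^i$, and level $k_i$ chooses $\cc^i$. This proves \ref{A2} and the formula for $x^*_{k_1}$.

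\ref{A1}. We show by induction on $i$ that $A^i$ and $\mu^i$ are $C$-Lipschitz. The first component of each $\cc^i_j$ is $C$-Lipschitz, since $S_i\ge S_{i'}+C_2K$ for $i'<i$. The second component is $C$-Lipschitz by induction. Hence each $G^i_j$ is $C$-Lipschitz, as $q_{k_i}\ge1$. By \eqref{eq: shell}, at each point all but at most two of the $G^i_j$ are locally constant. So all finite sums of them are $C$-Lipschitz, and so are their limits. The cost of a relay is $C$-Lipschitz in $x_k$, and its Lipschitz constant in $w^{i+1}$ is at most $p_i\epsilon_i^{p_i-1}\epsilon_i^{1-p_i}=p_i$.

\ref{A3}. No choice depends on an idle or relay variable, and all levels after $k_\nu$ are idle. So $Y_k(h,\cdot)$ is constant unless $k=k_i$ with $i<\nu$. Fix such an $i$ and a history, and write $q=q_{k_i}$ and $s=s_{k_i}$. A later active level $k_{i'}$ chooses $\cc^{i'}$, where $\mu^{i'}=0$ by \eqref{eq: shell}. Hence the nonzero components of $Y_{k_i}(h,\cdot)$ are of two kinds.

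The first kind is $\mu^i$, times a factor at most $1$. If $q=1$, then $s=1$, and we have seen that $\mu^i$ is Lipschitz. If $q>1$, let $p=\lceil q\rceil-1\ge1$. The series for $\mu^i$ can be differentiated $p$ times in $x_{k_i}$, with bounded sums, because $p<q$. By scaling, the $(q-p)$-H\"older seminorm of $D^pG^i_j$ is bounded independently of $j$. By \eqref{eq: shell}, at most four terms contribute to the difference of $D^p\mu^i$ at two points. Thus $\|\mu^i\|_{C^q}\le C$, and $s\le q$ gives $\|\mu^i\|_{C^s}\le C$.

The second kind is $b^{-S_{i'}}Z(b^{S_i}\langle x_{k_i},e_1\rangle)$, where $i'>i$ and $Z$ is obtained from $\zeta^{i'}_K$ by substitutions. Its $C^s$ norm is at most $Cb^{-S_{i'}+sS_i+C_2K}\le C$.
\end{proof}

\begin{lem}\label{lem: germ}
The germ of $(F_1,\dots,F_n)$ at $x$ is determined by the signs that the associated query $v$ discloses.
\end{lem}

\begin{proof}
Suppose that $v$ reaches layer $i$, and let $\ell=\ell(Q_i(v))$. For $l\le\min(\ell+1,K)$, the germ of $\zeta^i_l$ at $v^{<i}$ involves only disclosed signs.

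If $\ell<K$, put $l=\ell+1$. By \ref{F3}, $|E^i_l|>\frac34b^{-l}$ near $v$. So on a neighborhood of $x$, and for all $j\ge S_i+l$,
\[
|x_{k_i}-\cc^i_j|\ge\Big(\frac34-\frac17\Big)b^{-S_i-l}\ge\frac12\,b^{-j}.
\]
These terms $G^i_j$ equal $b^{-q_{k_i}j}$ there. The other terms involve only disclosed signs, so the germ of $\Psi^i$ is determined.

If $\ell=K$, the germ of $\Psi^i$ is determined by the disclosed signs and, when $i>1$, by the germ of $\mu^{i-1}=\Psi^{i-1}-A^{i-1}$. In that case $v$ also reaches layer $i-1$. By induction on $i$, the germ of $\Psi^i$ is determined for every layer that $v$ reaches. This includes $\Psi^\nu=F_{k_\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}(ii)]
Let $K$ be the largest integer with $b^{-(C_3+1)K}>\eta$. If $K<K_0$ or $P>2^{K/16}$, then $\mathcal{J}\le C$, and the bound follows from $\mathsf{T}\ge1$. Otherwise $\mathcal{J}\le CK/\log(2P)$.

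Take an algorithm with $T$ rounds that succeeds with probability at least $3/4$ on every problem in $\mathcal{C}$. Apply it to the problem of Lemma \ref{lem: class} with random signs. Fix its internal randomness so that it still succeeds with probability at least $3/4$ over the signs. By Lemma \ref{lem: germ}, it defines a player of the game, and its output is a function of the disclosed signs.

Changing $\xi_{1,K}$ moves $x^*_{k_1}$ by $2b^{-S_1-K}>2\eta$. So, conditionally on this sign being undisclosed, the algorithm succeeds with probability at most $1/2$. The sign is therefore disclosed with probability at least $1/2$. Proposition \ref{prop: game} gives $T\ge c\,(K/\log(2P))^\nu\ge c\mathcal{J}^\nu$.
\end{proof}

\end{document}
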